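# A Binomial Proof of the Convergence Rate of FLARE MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chain Monte Carlo (MCMC) can use cheap approximations of an expensive posterior to build its proposals. The FLARE MCMC sampler of Venkatesan, Shelton, Ho, Bird, and Wu does so recursively, and their main theorem gives an explicit geometric convergence rate at every layer. We prove that theorem, with the same hypotheses and constants, from one binomial expansion and one bound on the acceptance probability. The expansion replaces both the induction over inner steps and the coupling theorem in the original proof, so no convergence result for Markov chains is quoted. We also show that the rate is attained, and we deduce the ergodicity of layer tuning.

**Key words.** Markov chain Monte Carlo, multi-fidelity models, minorization, uniform ergodicity.

## 1. Introduction

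Markov chain Monte Carlo (MCMC) is often applied to posteriors whose every evaluation requires a simulation. The number of steps the chain needs to approach its target then decides whether inference is affordable.

When the simulation can be coarsened, a short chain on the coarse model can supply proposals for the fine one. FLARE MCMC, due to Venkatesan et al. [13], nests this construction over several layers. Their main theorem [13, Theorem 3.4] turns a minorization condition at the coarsest layer into a total variation bound $(1-\xi_j)^n$ at each layer $j$.

Their proof has three parts:

1. An induction on the number of steps, which tracks a remainder distribution, minorizes the $M$-step inner chain.
2. A calculation with the acceptance probability passes this bound to the next finer layer.
3. A theorem of Roberts and Rosenthal [9, Theorem 8], proved by coupling, converts the minorization into a rate.

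We replace the first and third parts by a single identity. If $P$ is a Markov kernel and $\Pi$ is the kernel that draws from its invariant distribution, then

$$(P-\xi\Pi)^n=P^n-\bigl(1-(1-\xi)^n\bigr)\Pi .$$

The left side is nonnegative whenever $P\ge\xi\Pi$. For $n=M$, this is the bound needed by the next layer. For general $n$, it is the convergence rate.

## 2. Background

We use the same symbol for a probability density on $\Theta\subset\mathbb R^d$ and for its measure. Bounded signed kernels are multiplied by $(KL)(\theta,B)=\int K(\theta,d\theta')L(\theta',B)$. We write $K\ge L$ if $K(\theta,B)\ge L(\theta,B)$ for every $\theta$ and every measurable $B$.

### 2.1. Metropolis-Hastings MCMC

A Metropolis-Hastings step [3] with target $\pi$ draws $\theta'$ from a density $q(\cdot\mid\theta)$. It moves to $\theta'$ with probability

$$\mathcal A(\theta\to\theta')=\min\left(1,\frac{\pi(\theta')\,q(\theta\mid\theta')}{\pi(\theta)\,q(\theta'\mid\theta)}\right)\tag{2.1}$$

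and otherwise stays at $\theta$. As usual, an acceptance probability is taken to be $1$ when its denominator vanishes.

### 2.2. Related Work

Proposals built from an approximate chain go back to the surrogate transitions of Liu [6] and the delayed acceptance of Christen and Fox [2]. Lykkegaard et al. [7] made them recursive and proved detailed balance. Venkatesan et al. [13] proved the rate studied here, and Sang et al. [11] carried their layer recursion over to blockwise updates.

Tierney [12] and Mengersen and Tweedie [8] bounded the rate of an independence sampler whose proposal dominates a multiple of the target. Holden [4] allowed such proposals to depend on the state. Kim and Rao [5] showed that one-step minorization survives the Metropolis correction of a reversible proposal when the importance weight is bounded. Wang [14] showed that the rate for the independence sampler is exact.

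Both ingredients of our proof are classical. The acceptance bound is that of [8, 12], and it is also the second part of the proof in [13]. The binomial identity is an algebraic form of Doeblin's splitting. The way we use it corresponds to two facts of Aldous and Diaconis [1]: separation distance is submultiplicative, and it dominates total variation. Our contribution is to reduce the layered theorem to these two ingredients, each of which is verified below in a line.

## 3. Convergence of FLARE MCMC

Let $\pi_0,\dots,\pi_J$ be the posteriors, ordered from finest to coarsest. As in [13], their supports are nested: $\pi_{j+1}>0$ wherever $\pi_j>0$.

### 3.1. Algorithm Specification

Let $P_j$ be the transition kernel of layer $j$. The coarsest kernel $P_J$ is a Metropolis-Hastings step with target $\pi_J$. For $j<J$, a step from $\theta$ runs $M\ge1$ steps of layer $j+1$, starting at $\theta$. It accepts the endpoint $\theta'$ with probability

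$$\mathcal A_j(\theta\to\theta')=\min\left(1,\frac{\pi_j(\theta')\,\pi_{j+1}(\theta)}{\pi_j(\theta)\,\pi_{j+1}(\theta')}\right).\tag{3.1}$$

Thus $P_j(\theta,d\theta')$ is $\mathcal A_j(\theta\to\theta')P_{j+1}^M(\theta,d\theta')$ plus a nonnegative mass at $\theta$ from rejection.

### 3.2. Convergence Rate

**Definition 3.1.** For probability measures $\nu_1$ and $\nu_2$, the total variation distance is $\|\nu_1-\nu_2\|=\sup_B|\nu_1(B)-\nu_2(B)|$.

Let $\Pi_j$ be the kernel with $\Pi_j(\theta,\cdot)=\pi_j$ for all $\theta$. For $j<J$, put

$$c_j=\inf_{\theta:\ \pi_j(\theta)>0}\frac{\pi_{j+1}(\theta)}{\pi_j(\theta)} .$$

Then $\pi_{j+1}\ge c_j\pi_j$ everywhere, and integration shows that $c_j\in[0,1]$.

**Lemma 3.2** (Lykkegaard et al. (2023) [7]). *Each $\pi_j$ is invariant for $P_j$.*

The theorem in [13] takes this invariance as given. For completeness, Appendix A contains the standard check.

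**Theorem 3.3** (Venkatesan et al. (2026) [13]). *Suppose that $P_J\ge\xi_J\Pi_J$ for some $\xi_J\in(0,1]$, and set*

$$\xi_j=\bigl(1-(1-\xi_{j+1})^M\bigr)\,c_j,\qquad 0\le j<J .$$

*Then, for all $0\le j\le J$, $n\ge1$, and $\theta\in\Theta$,*

$$P_j^n\ge\bigl(1-(1-\xi_j)^n\bigr)\Pi_j\tag{3.2}$$

*and*

$$\|P_j^n(\theta,\cdot)-\pi_j\|\le(1-\xi_j)^n .\tag{3.3}$$

*In particular, when the $c_j$ are positive, every layer is uniformly ergodic.*

*Proof.* By invariance, $\Pi_jP_j=P_j\Pi_j=\Pi_j^2=\Pi_j$. The binomial theorem therefore gives

$$(P_j-\xi_j\Pi_j)^n=P_j^n+\sum_{k=1}^n\binom nk(-\xi_j)^k\,\Pi_j=P_j^n-\bigl(1-(1-\xi_j)^n\bigr)\Pi_j .\tag{3.4}$$

Powers of a nonnegative kernel are nonnegative, so at each layer it suffices to prove (3.2) for $n=1$.

At layer $J$, this is the hypothesis. If (3.2) holds at layer $j+1$, then

$$
\begin{aligned}
P_j(\theta,d\theta')&\ge\mathcal A_j(\theta\to\theta')\,P_{j+1}^M(\theta,d\theta')\\
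&\ge\bigl(1-(1-\xi_{j+1})^M\bigr)\,\mathcal A_j(\theta\to\theta')\,\pi_{j+1}(d\theta')\ \ge\ \xi_j\,\pi_j(d\theta').
\end{aligned}\tag{3.5}
$$

The last step holds because $\mathcal A_j(\theta\to\theta')\pi_{j+1}(\theta')$ equals either $\pi_{j+1}(\theta')$ or $\pi_j(\theta')\pi_{j+1}(\theta)/\pi_j(\theta)$, and each is at least $c_j\pi_j(\theta')$. Hence (3.2) holds at every layer.

Finally, (3.2) gives $\pi_j(B)-P_j^n(\theta,B)\le(1-\xi_j)^n$ for every $B$. Applying this to $B$ and to its complement gives (3.3). ∎

The case $n=1$ of (3.2) is the minorization lemma [13, Lemma 3.3], so that lemma is recovered too. The proof is unchanged if $M$ depends on the layer, or if $c_j$ is replaced by a smaller nonnegative number.

In [13], $c_j$ is written as a minimum, and an attained minimum is positive because the supports are nested. An infimum may be zero, and then uniform ergodicity can fail. For example, if $J=1$ and $P_1=\Pi_1$, layer $0$ is an independence sampler. It is not uniformly ergodic when $\pi_1/\pi_0$ has essential infimum zero [8, Theorem 2.1].

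### 3.3. Tightness of the Rate

The three inequalities in (3.5) can be equalities away from the starting point, at all layers at once. The following lemma extends an example of Wang [14, Remark 1 and Example 1] to nested chains. It is proved in Appendix B.

**Lemma 3.4.** *Let $J,M\ge1$ and $\xi_J,c_0,\dots,c_{J-1}\in(0,1]$ be arbitrary. There is a FLARE sampler on $[0,\infty)$ with these constants for which (3.3) is an equality at $\theta=0$, for all $j$ and $n$.*

Thus no better bound can be given in terms of these constants alone.

### 3.4. Ergodicity of Layer Tuning

Venkatesan et al. also treat an adaptive version of the sampler [13, Theorem 3.7]. Here $\Theta$ has finite volume, and $\tilde\pi_j$ is the unnormalized density of layer $j$. The targets become $\psi_0=\pi_0$ and $\psi_j\propto\tilde\pi_j+\omega_j$ for $j\ge1$. After a subchain at layer $j\ge 1$ runs from $\theta$ to $\theta'$, the parameter $\omega_j$ moves by a step size times

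$$\frac1{\tilde\pi_j(\theta)+\omega_j}-\frac1{\tilde\pi_j(\theta')+\omega_j}.\tag{3.6}$$

The parameters are kept in an interval $[\underline\omega,\overline\omega]\subset(0,\infty)$, by clipping if necessary. Let $P_{j,\omega}$ be the kernel of layer $j$ when $\omega=(\omega_1,\dots,\omega_J)$ is held fixed. We make explicit the conditions used by the argument in [13, Appendix C]:

- **(a)** There is a $\xi_J>0$ with $P_{J,\omega}(\theta,\cdot)\ge\xi_J\psi_J$ for all $\theta$ and $\omega$.
- **(b)** There is a $c>0$ with $\psi_{j+1}\ge c\,\psi_j$ for all $j<J$ and all $\omega$. This is automatic if the $\tilde\pi_j$ are bounded.
- **(c)** All step sizes used after outer step $t$ are at most a nonrandom number $\eta_t$, and $\eta_t\to0$.

As in that argument, only $\omega$ adapts, and the innermost proposal $q$ is fixed. Write $\mu_t$ for the law of the finest chain after $t$ steps.

**Lemma 3.5.** *Under (a)–(c), there is a $\xi\in(0,1]$ such that, for all $t\ge0$ and $n\ge1$,*

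$$\|\mu_{t+n}-\pi_0\|\le(1-\xi)^n+\frac{4N^2\eta_t}{\underline\omega^2},\qquad N=n(1+M+\dots+M^J).$$

The proof, in Appendix C, carries out the freezing argument of Roberts and Rosenthal [10] directly on the accept/reject decisions. It therefore also covers the updates of $\omega$ made in the middle of an outer step.

**Theorem 3.6** (Venkatesan et al. (2026) [13]). *Under (a)–(c), $\|\mu_t-\pi_0\|\to0$ from every initial state and every initial $\omega$.*

*Proof.* In Lemma 3.5, let $t\to\infty$ and then $n\to\infty$. ∎

## 4. Summary

The convergence rate of FLARE MCMC follows from the nonnegativity of the kernels $P_j-\xi_j\Pi_j$. The $M$th power of such a kernel passes nonnegativity to the next finer layer, and its $n$th power bounds the distance to the target after $n$ steps. One binomial expansion computes both powers. The resulting constants are those of Venkatesan et al., and they cannot be improved.

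## Appendix A. Invariance Proof

*Proof of Lemma 3.2.* We show that the measure $\pi_j(d\theta)P_j(\theta,d\theta')$ is symmetric. Its two marginals then agree, which is invariance. Rejections put mass only on the diagonal, so it is enough to consider accepted moves.

At layer $J$, these have the symmetric density $\min\bigl(\pi_J(\theta)q(\theta'\mid\theta),\,\pi_J(\theta')q(\theta\mid\theta')\bigr)$.

Suppose that symmetry holds at layer $j+1$. Then $P_{j+1}$ is self-adjoint on $L^2(\pi_{j+1})$, and so is its $M$th power. Hence $S=\pi_{j+1}(d\theta)P_{j+1}^M(\theta,d\theta')$ is symmetric. The ratio $w=\pi_j/\pi_{j+1}$ is defined at both $\theta$ and $\theta'$ for $S$-almost every pair. By (3.1), the accepted moves at layer $j$ have measure $\min(w(\theta),w(\theta'))\,S(d\theta,d\theta')$, which is symmetric. ∎

## Appendix B. Tightness Proof

*Proof of Lemma 3.4.* Put $c_J=\xi_J$, $\lambda_0=1$, and $\lambda_{j+1}=c_j\lambda_j$. Let $\pi_j(\theta)=\lambda_je^{-\lambda_j\theta}$ for $0\le j\le J+1$, and use $q(\cdot\mid\theta)=\pi_{J+1}$ as the innermost proposal. Formula (3.1) then holds for $j=J$ as well.

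The ratio $\pi_{j+1}/\pi_j$ attains its minimum $c_j$ at $0$. Hence, for $0\le j\le J$,

$$\mathcal A_j(\theta\to\theta')\,\pi_{j+1}(\theta')\ge c_j\,\pi_j(\theta'),\qquad\text{with equality when }\theta=0 .$$

Write $R_j=P_j-\xi_j\Pi_j$. The case $j=J$ shows that $R_J\ge0$ and that $R_J(0,\cdot)$ is concentrated at $0$.

If $R_{j+1}(0,\cdot)$ is concentrated at $0$, so is $R_{j+1}^M(0,\cdot)$. By (3.4), all three inequalities in (3.5) are then equalities for $\theta=0$ on the set $\{\theta'>0\}$. Thus $R_j(0,\cdot)$ is also concentrated at $0$.

Comparing total masses gives $R_j(0,\cdot)=(1-\xi_j)\delta_0$ for every $j$. Now (3.4) yields

$$P_j^n(0,\cdot)-\pi_j=(1-\xi_j)^n(\delta_0-\pi_j),$$

and $\|\delta_0-\pi_j\|=1$. ∎

## Appendix C. Layer Tuning Ergodicity Proof

*Proof of Lemma 3.5.* By (a), (b), and Theorem 3.3 with each $c_j$ replaced by $c$, there is a $\xi\in(0,1]$ such that

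$$\|P_{0,\omega}^n(\theta,\cdot)-\pi_0\|\le(1-\xi)^n\qquad\text{for all }\theta,\ \omega,\ n .$$

After outer step $t$, start a second copy of the sampler from the current state, with $\omega$ frozen at its current value. Conditioning on the history up to step $t$ shows that the law of this copy $n$ steps later is within $(1-\xi)^n$ of $\pi_0$. Until a decision differs, give the two copies the same innermost proposals and the same uniform variables for acceptance.

These $n$ outer steps contain $N$ accept/reject decisions and at most $N$ updates of $\omega$. The quantity (3.6) has absolute value at most $1/\underline\omega$, so each $\omega_j$ stays within $N\eta_t/\underline\omega$ of its frozen value. Each $\log(\tilde\pi_j(\theta)+\omega_j)$ with $j\ge1$ therefore stays within $N\eta_t/\underline\omega^2$ of its frozen value.

An acceptance ratio depends on $\omega$ through at most four factors $\tilde\pi_j(\cdot)+\omega_j$, since the normalizing constants cancel. If any other factor vanishes, the decision does not depend on $\omega$. The function $u\mapsto\min(1,e^u)$ is $1$-Lipschitz. So, while the copies agree, the next decision differs with conditional probability at most $4N\eta_t/\underline\omega^2$.

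By a union bound, the final states differ with probability at most $4N^2\eta_t/\underline\omega^2$. This bounds the total variation distance between their laws, and the triangle inequality completes the proof. ∎
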